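# Exact Rank Recovery by the Matrix Lasso: On Restricted Isometry Thresholds of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix lasso is the standard convex model for matrix sensing, and the rank of its solution decides whether it agrees with its Burer–Monteiro factorization. Existing guarantees of exact rank recovery under the restricted isometry property (RIP) use order $2r$, where $r$ is the true rank, and a small RIP constant. In this work, we prove uniqueness, exact rank recovery and error bounds for the positive semidefinite matrix lasso at every RIP order $k\ge2$, with no dependence on the condition number. For every noise level below the regularization parameter, we determine the largest admissible RIP constant up to a relative error $O(k^{-1/2})$. We determine it exactly for $k\ge 3r/2+1$, and show that this is the smallest order at which the resulting formula holds for all noise levels. Without noise, we find the exact threshold for all $k>r$, apart from two pairs $(r,k)$. For rank one and order two it equals $2/3$.

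## 1 Introduction

Low-rank matrix recovery (Recht et al., 2010; Candès and Plan, 2011) arises in collaborative filtering, imaging and system identification. In its positive semidefinite form, one observes $b=\mathcal A(M^*)+w$. Here $M^*\succeq0$ has rank $r\ge1$, the operator $\mathcal A:\mathbb S^n\to\mathbb R^s$ is linear on the space of symmetric $n\times n$ matrices, and $w$ is noise. For $\lambda>0$, the matrix lasso is

$$\min_{M\succeq0}\ \tfrac12\|\mathcal A(M)-b\|^2+\lambda\|M\|_*,\tag{1}$$

and its factorization in the sense of Burer and Monteiro (2003) is

$$\min_{X\in\mathbb R^{n\times r'}}\ \tfrac12\|\mathcal A(XX^T)-b\|^2+\lambda\|X\|_F^2.\tag{2}$$

If (1) has a unique solution $M_{\rm cvx}$ of rank at most $r$, then for every $r'\ge r$ the global minimizers of (2) are exactly the factors of $M_{\rm cvx}$. This paper asks how much isometry is needed for this to happen, and when the rank equals $r$. Throughout, we assume

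$$\|\mathcal A^*(w)\|_2\le\rho\lambda,\qquad 0\le\rho<1,\qquad\text{and write }\ h=1+\rho,\quad \ell=1-\rho.\tag{3}$$

### 1.1 Related work

Most of the results discussed below use the following property.

**Definition 1** (Recht et al., 2010). *For $0\le\delta<1$, the operator $\mathcal A$ satisfies the $(k,\delta)$-RIP if every $X\in\mathbb S^n$ of rank at most $k$ obeys*
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|_F^2.$$

#### 1.1.1 Convex relaxation model

Candès and Plan (2011) proved an error bound of order $\sqrt r\lambda$ for the matrix lasso. Wang et al. (2021) weakened the RIP requirement, and Zhang (2026) obtained the optimal error rate up to the sharp recovery threshold. These error bounds do not identify the rank. Bach (2008) studied asymptotic rank consistency under a condition that depends on the ground truth.

For the unconstrained rectangular model, McRae (2024) proved uniqueness and the bound $\operatorname{rank}(M_{\rm cvx})\le(1+25(\delta+\rho)^2)r$ under the $(2r,\delta)$-RIP with $\delta+\rho\le1/16$. This gives rank at most $r$ when also $\delta+\rho<1/(5\sqrt r)$.

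Our starting point is Theorem 2 of Yang et al., which gives uniqueness, exact rank and an error bound for (1) under the $(2r,\delta)$-RIP. Put $\kappa^2=\sigma_1(M^*)/\sigma_r(M^*)$ and take equality in (3). Their conditions (11) and (12) then imply

$$\delta<\frac{\ell^2}{16\,r\kappa^4h^2},\qquad \sigma_r(M^*)>12\sqrt r\,\kappa^2h\lambda,\tag{4}$$

and their error bound is at least $2\sqrt r\kappa^2h\lambda$.

#### 1.1.2 Non-convex model

McRae and Zhang (2026) gave sharp RIP conditions under which second-order critical points of the factorized lasso solve the convex problem, provided the latter has a low-rank solution. Our results address that proviso. For greedy recovery of $r$-sparse vectors, Mo (2015) and Wen et al. (2017) showed that $1/\sqrt{r+1}$ is the sharp constant for orthogonal matching pursuit at order $r+1$. The same number appears in Theorem 1, although for the matrix lasso order $r+1$ does not always attain it.

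### 1.2 Motivation: Insights from Matrix Denoising

When $\mathcal A$ is an isometry, (1) is solved by thresholding eigenvalues. McRae (2024) compared the lasso with the noiseless version of this problem. We keep the noise in the comparison. Noise rotates the column space of the estimate, so the error acquires negative eigenvalues, which cannot occur for diagonal data. We show that each negative eigenvalue is paired with a positive one, and that each pair lies in an explicit ellipse. This ellipse determines the threshold to first order.

### 1.3 Our contributions

1. We prove uniqueness and exact rank recovery at every RIP order $k\ge2$, with an asymptotically matching converse (Theorem 2).
2. We find the exact threshold with noise for $k\ge3r/2+1$, and prove that this order is optimal. We also give the optimal error constant and signal condition at order $\max\{2r,3\}$ (Theorem 3).
3. We find the exact noiseless threshold for all $k>r$, except for two pairs $(r,k)$ (Theorem 1).

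Table 1: Conditions for a unique solution of rank at most $r$.

| Reference | RIP order | Condition | Sharpness |
|---|---|---|---|
| McRae (2024), rectangular | $2r$ | $\delta+\rho<\min\{1/16,\,1/(5\sqrt r)\}$ | – |
| Yang et al. | $2r$ | stronger than (4) | – |
| Theorem 2 | $2\le k\le 2r+1$ | (8) | up to $1+O(k^{-1/2})$ |
| Theorem 3 | $k\ge3r/2+1$ | $\delta<\ell/\sqrt{rh^2+\ell^2}$ | exact |

**Notations.** We write $X=X_+-X_-$ for the positive and negative parts of $X\in\mathbb S^n$, and $\sigma_i(X)$ for its $i$-th singular value. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Set $\mathcal H=\mathcal A^*\mathcal A$ and $\mathcal K=\mathcal H-\mathrm{Id}$.

Let $\|W\|_{(m)}=(\sum_{i\le m}\sigma_i(W)^2)^{1/2}$. Its dual norm $\|\cdot\|_{[m]}$ is the spectral version of the support norm of Argyriou et al. (2012). By duality and von Neumann's trace inequality,

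$$\|X\|_{[m]}\le\|X\|_*,\qquad \|X\|_{[m]}\le\sqrt{j/m}\,\|X\|_{[j]}\ \ (m\le j),\qquad \|X\|_{[j]}=\|X\|_F\ \ (\operatorname{rank}X\le j).\tag{5}$$

## 2 Main results

**Definition 2.** *For $k\ge2$, the threshold $\delta^*(r,k,\rho)$ is the supremum of all $\delta\in[0,1)$ with the following property. In every dimension, whenever $\mathcal A$ has the $(k,\delta)$-RIP, $M^*\succeq0$ has rank $r$, and (3) holds, problem (1) has a unique solution and its rank is at most $r$.*

The threshold is nondecreasing in $k$. All our upper bounds on $\delta^*$ come from instances with solution rank $r+1$ and arbitrarily large $\sigma_r(M^*)/\lambda$, so a stronger signal assumption cannot remove them. We state the noiseless result first.

**Theorem 1.** *Let $k\ge r+1$ and $(r,k)\notin\{(2,3),(3,4)\}$. Then*

$$\delta^*(r,k,0)=\begin{cases}2/3,& r=1,\ k=2,\\ (2r+2)/(7r-2),& 4\le r\le7,\ k=r+1,\\ 1/\sqrt{r+1},&\text{otherwise.}\end{cases}$$

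*If $w=0$ and $\mathcal A$ has the $(k,\delta)$-RIP with $\delta$ below this value, then $\|M_{\rm cvx}-M^*\|_F\le9\sqrt r\lambda$, and $\operatorname{rank}(M_{\rm cvx})=r$ whenever $\sigma_r(M^*)\ge14\lambda$.*

For the general case, let $2\le k\le2r+1$ and $m=k-1$. Define

$$\varphi_\rho(q)=\begin{cases}1+\rho,&\rho(1+2q)\le1,\\[2pt] \frac23\Big(1-q+\sqrt{(1+3\rho^2)(1+q+q^2)}\Big),&\rho(1+2q)>1,\end{cases}$$

$$N=\max_{0\le q\le1}\frac{r\,\varphi_\rho(q)}{\sqrt{\min\{m,r\}+(m-r)_+q^2}}.\tag{6}$$

**Theorem 2.** *For $2\le k\le 2r+1$ and $0\le\rho<1$,*

$$\frac N\ell-1\ \le\ \frac1{\delta^*(r,k,\rho)}\ \le\ \frac N\ell+\frac{4r}{m}.\tag{7}$$

*More precisely, suppose that $\mathcal A$ has the $(k,\delta)$-RIP with*

$$\delta\Big(\frac N\ell+\frac{4r}m\Big)<1,\tag{8}$$

*and put $\eta=\delta N/(1-4r\delta/m)$, so that $h+\eta<2$. Then the solution of (1) is unique, has rank at most $r$, and satisfies*

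$$\|M_{\rm cvx}-M^*\|_2\le(h+\eta)\lambda,\qquad\|M_{\rm cvx}-M^*\|_F\le(h+\eta)\sqrt r\,\lambda.\tag{9}$$

*Its rank is exactly $r$ if $\sigma_r(M^*)>(h+\eta)\lambda$.*

**Theorem 3.** *Let $\delta_0=\ell/\sqrt{rh^2+\ell^2}$.*

*(a) We always have $\delta^*(r,k,\rho)\le\delta_0$. Equality holds for every $\rho\in[0,1)$ if and only if $k\ge3r/2+1$.*

*(b) If $\mathcal A$ has the $(\max\{2r,3\},\delta)$-RIP with $\delta<\delta_0$, then*

$$\|M_{\rm cvx}-M^*\|_F\le\frac{h\sqrt r\,\lambda}{1-\delta},\qquad\text{and}\qquad \operatorname{rank}(M_{\rm cvx})=r\ \text{ if }\ \sigma_r(M^*)>\frac{h(1+\delta\sqrt r)}{1-\delta^2}\lambda.\tag{10}$$

*Neither constant in (10) can be reduced, for any such $r$, $\rho$ and $\delta$.*

**Remark 1.** Since $N\ge\max\{\sqrt r,r/\sqrt m\}$, both ends of (7) lie within a relative distance $4\ell/\sqrt m$ of $N/\ell$. In particular, for $k\le r+1$, uniformly in $r$ and $\rho$,

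$$\delta^*(r,k,\rho)=\big(1+O(k^{-1/2})\big)\frac{\sqrt{k-1}}{r}\cdot\begin{cases}\dfrac{1-\rho}{1+\rho},&\rho\le1/3,\\[8pt] \dfrac{1-\rho}{2\sqrt{\rho^2+1/3}},&\rho>1/3.\end{cases}$$

The second branch is caused by the rotation described in Section 1.2.

**Remark 2.** For $k=2$ we have $N/\ell+4r/m\le6rh/\ell$, so (4) implies (8). The theorem of Yang et al. therefore holds with RIP order $2$ in place of $2r$, and with a smaller error bound. As an example, take $r=4$, $\kappa=2$ and $\rho=1/2$. Condition (4) requires $\delta<1/9216$ at order $8$ and $\sigma_r(M^*)>144\lambda$. Theorem 2 needs only $\delta\le0.035$ at order $2$ and $\sigma_r(M^*)\ge2\lambda$. From order $7$ onward, the exact threshold is $1/\sqrt{37}\approx0.164$.

**Remark 3.** We do not use the Frobenius bound on $\mathcal A^*\mathcal A$ in Proposition 1 of Yang et al., which does not follow from RIP alone. Indeed, $\mathcal HX=X+\varepsilon\operatorname{tr}(X)I$ gives the $(k,k\varepsilon)$-RIP, while $\|\mathcal H(uu^T)\|_F\ge\varepsilon\sqrt n$ for unit $u$.

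## 3 On the Failure of Equivalence between the Two Formulations

This section reduces the problem to the moment at which an extra eigenvalue is about to enter the solution. We first need RIP estimates for matrices whose rank exceeds $k$. Recall the usual consequence of polarization: if every linear combination of $X$ and $Z$ has rank at most $k$, then

$$|\langle\mathcal KX,Z\rangle|\le\delta\|X\|_F\|Z\|_F.\tag{11}$$

The next proposition combines the sparse averaging idea of Cai and Zhang (2014) with the pivotal sampling of Deville and Tillé (1998). It is proved in Appendix A.1.

**Proposition 1.** *For $X\in\mathbb S^n$ and an integer $m\ge1$, there is a random symmetric $\hat X$ of rank at most $m$, with range inside that of $X$, such that $\mathbb E\hat X=X$ and $\|\hat X\|_F=\|X\|_{[m]}$. Under the $(k,\delta)$-RIP with $k\ge2$,*

$$|\mathbb E\langle\mathcal K(\hat X-X),\hat X-X\rangle|\le\delta\big(\|X\|_{[m]}^2-\|X\|_F^2\big),\tag{12}$$

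$$|\langle\mathcal KX,Z\rangle|\le\delta\|X\|_{[i]}\|Z\|_{[j]}\qquad(Z\in\mathbb S^n,\ i+j\le k),\tag{13}$$

$$\|\mathcal A(X)\|^2\ge(1+\delta)\|X\|_F^2-2\delta\|X\|_{[k]}^2.\tag{14}$$

Dividing $M$, $M^*$ and $w$ by $\lambda$, we may assume $\lambda=1$. Put $G=I-\mathcal A^*(w)$, so that $\ell I\preceq G\preceq hI$. Up to a constant, the objective of (1) is $\frac12\|\mathcal A(M-M^*)\|^2+\langle G,M\rangle$. With $D=M^*-M$, a matrix $M\succeq0$ is a solution if and only if

$$S:=G-\mathcal HD\succeq0,\qquad SM=0.\tag{15}$$

In that case $\operatorname{rank}D_+\le r$, and

$$\|\mathcal A(D)\|^2=\langle G,D\rangle-\langle S,M^*\rangle\le h\operatorname{tr}D_+-\ell\operatorname{tr}D_-.\tag{16}$$

For fixed $\mathcal A$ and $G$, a *critical configuration* is any pair $M^*,M\succeq0$, both of rank at most $r$, that satisfies (15) with $\dim\ker S\ge r+1$. Given one, choose a subspace $U$ of dimension $r+1$ with $\operatorname{range}M\subseteq U\subseteq\ker S$, and a unit vector $v\in U\cap\ker M^*$. Then $V=vv^T$ satisfies

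$$\langle\mathcal HD,V\rangle\ge\ell,\qquad\langle D,V\rangle\le0.\tag{17}$$

**Lemma 1.** *Suppose that $\mathcal A$ annihilates no nonzero matrix of rank at most $r$, and that no critical configuration exists. Then (1) has a unique solution, and its rank is at most $r$.*

The proof is in Appendix A.2. Our upper bounds on $\delta^*$ use rank-one perturbations of the identity, as in Cai and Zhang (2014) and McRae and Zhang (2026). The following lemma is proved in Appendix A.3.

**Lemma 2.** *Let $W,G\in\mathbb S^n$ with $\|G-I\|_2\le\rho$, and let $P$ project onto the first $r$ coordinates. Put $S=(I-P)(W+G)(I-P)$ and $D=W+G-S$. Suppose that $S\succeq0$, that $Sv=Pv=0$ for some unit vector $v$, and that $\langle W,D\rangle>\|W\|_F^2$. Then*

$$\frac1{\delta^*(r,k,\rho)}\ge\frac{2\langle W,D\rangle}{\|W\|_{(k)}^2}-1.$$

*The instances that show this have solution rank $r+1$ and $\sigma_r(M^*)/\lambda\to\infty$.*

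## 4 The low-rank solution near the ground truth

We now estimate the error of a low-rank solution and exclude critical configurations. Lemmas 3–6 are proved in Appendices A.4–A.7. The first explains the constant $N$.

**Lemma 3.** *Let $M^*\succeq0$ have rank at most $r$, let $\|G-I\|_2\le\rho<1$, and put $D_0=M^*-(M^*-G)_+$. Then $\|D_0\|_2\le h$, $\|D_0\|_F\le h\sqrt r$, and $\|D_0\|_{[m]}\le N$ for $1\le m\le2r$.*

The next two lemmas yield the exact thresholds.

**Lemma 4.** *Under the $(k,\delta)$-RIP with $k\ge3r/2+1$ and $\delta<\delta_0$, there is no critical configuration.*

**Lemma 5.** *Let $G=I$, assume the $(k,\delta)$-RIP, and put $\mu=2\delta/(1+\delta)$. There is no critical configuration in either of the following cases.*

*(a) $r=1$, $k=2$ and $\delta<2/3$.*

*(b) $r\ge3$, $r+1\le k\le2r+1$, and*
$$r\mu^2<4(1-\mu),\qquad 9r\mu<4k,\qquad(2r+1)\mu\le k.\tag{18}$$

The last lemma supplies the optimal constants.

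**Lemma 6.** *Under the $(2r,\delta)$-RIP and with $\lambda=1$, every solution of rank at most $r$ satisfies*
$$\|D\|_F\le\frac{h\sqrt r}{1-\delta},\qquad\lambda_{\max}(D)\le\frac{h(1+\delta\sqrt r)}{1-\delta^2}.$$
*The first bound is attained. There is also an instance whose solution has rank below $r$ and whose $\sigma_r(M^*)$ equals the second bound. Both instances have RIP constant at most $\delta$ at every order.*

## 5 Proof of main results

**Proof of Theorem 2.** *Sufficiency.* Assume (8). Let $M^*,M\succeq 0$ have rank at most $r$ and satisfy (15). Put $\nu=\|D\|_{[m]}$ and $G'=G-\mathcal KD$. Then $M^*-G'=M-S$, so $M=(M^*-G')_+$.

The matrix $M_0=(M^*-G)_+$ has rank at most $r$, so $\Delta=M-M_0$ has rank at most $2r$. Projection onto the positive semidefinite cone is firmly nonexpansive. Using this, (13) and (5) with $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$, we get

$$\|\Delta\|_F^2\le\langle\Delta,\mathcal KD\rangle\le\delta\sqrt{2r/i}\,\|\Delta\|_F\,\sqrt{m/j}\,\nu.$$

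Since $ij\ge m^2/4$, it follows that $\|\Delta\|_{[m]}\le\sqrt{2r/m}\,\|\Delta\|_F\le4r\delta\nu/m$. Lemma 3 now gives $\nu\le N+4r\delta\nu/m$. By (13),

$$\|\mathcal KD\|_2\le\delta\nu\le\eta<\ell.\tag{19}$$

A critical configuration would have $\langle\mathcal KD,V\rangle\ge\ell$ by (17), so none exists. The injectivity hypothesis of Lemma 1 is immediate if $k\ge r$. If $k<r$, it follows from (14) and (5), because $2\delta r/k<1$. Thus the solution is unique and has rank at most $r$.

For this solution, (19) gives $\|G'-I\|_2\le\rho+\eta<1$. Lemma 3 applied to $G'$ yields (9). Weyl's inequality then gives the rank assertion. This also proves the right inequality in (7).

*Necessity.* The left inequality in (7) is trivial if $N\le2\ell$, so assume $N>2\ell$. Let $q$ attain (6). By (22) in Appendix A.4, there are $d,e\ge0$ with $(d-e-1)^2+de\le\rho^2$ and $d+qe=\varphi_\rho(q)$. If $\rho\le1/3$, we take $q=0$ and $(d,e)=(h,0)$. Put $a=d-e$, $c=\sqrt{de}$, and

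$$G_0=\begin{pmatrix}a&c\\c&2-a\end{pmatrix},\qquad T_0=\begin{pmatrix}a&c\\c&0\end{pmatrix},\qquad p=\frac{\ell}{\sqrt{\min\{m,r\}+(m-r)_+q^2}}\le\ell.$$

Then $\|G_0-I\|_2\le\rho$, and $T_0$ has eigenvalues $d,-e$. Let $W_0$ have the same eigenvectors, with eigenvalues $p,-pq$, and let $\xi$ be its lower right entry. Apply Lemma 2 to

$$W=(W_0\otimes I_r)\oplus(-\ell),\qquad G=(G_0\otimes I_r)\oplus(\ell).$$

We have $S=0\oplus(2-a+\xi)I_r\oplus0\succeq0$, because $2-a\ge\ell\ge|\xi|$. Moreover,

$$\|W\|_{(k)}^2=2\ell^2,\qquad\langle W,D\rangle=\big(\|W\|_F^2-\ell^2-r\xi^2\big)+\ell N\ge\ell N.$$

It remains to check $\ell^2+r\xi^2<\ell N$. We know that $\ell^2<\ell N/2$. If $\rho\le1/3$, then $\xi=0$. Otherwise $h>2\ell$, and taking $q=0$ in (6) gives $\ell N\ge hrp>2rp^2\ge2r\xi^2$. Lemma 2 now gives $1/\delta^*\ge N/\ell-1$. ∎

**Proof of Theorem 3.** Take $G=hI_r\oplus(\ell)$ and $W=pI_r\oplus(-\ell)$ in Lemma 2. Then $S=0$, and

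$$\frac{2\langle W,D\rangle}{\|W\|_F^2}-1=\frac{rp^2-\ell^2+2rhp}{rp^2+\ell^2}.$$

The maximum over $p>0$ is $\sqrt{1+rh^2/\ell^2}=1/\delta_0>1$. Hence Lemma 2 applies, and $\delta^*\le\delta_0$ for every $k$. For $k\ge3r/2+1$, Lemmas 1 and 4 give equality.

Now let $m=k-1<3r/2$. The quantity $N$ extends continuously to $\rho=1$, where $\varphi_1(q)^2=4(1+q^2/2+O(q^3))$. Since $(m-r)_+<r/2$, a small $q>0$ in (6) shows that $N>2\sqrt r$ at $\rho=1$. By (7), $\liminf_{\rho\to1}\ell/\delta^*>2\sqrt r$, whereas $\ell/\delta_0\to2\sqrt r$. Thus $\delta^*<\delta_0$ for $\rho$ near $1$, which proves (a).

Part (b) follows from (a), Lemma 6 and Weyl's inequality. ∎

**Proof of Theorem 1.** *Upper bounds.* Theorem 3 gives $\delta^*\le1/\sqrt{r+1}$. For the other bounds, take $G=I$ and $W=(W_0\otimes I_r)\oplus(-1)$, where

$$W_0=\begin{pmatrix}p-\frac12&\sqrt{p/2+1/4}\\ \sqrt{p/2+1/4}&-\frac12\end{pmatrix}$$

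has eigenvalues $p$ and $-1$. In Lemma 2 we obtain $S=0\oplus\frac12I_r\oplus0$, and

$$\langle W,D\rangle=r(p+\tfrac12)^2,\qquad\langle W,D\rangle-\|W\|_F^2=r(p-\tfrac34)-1.$$

For $r=1$ and $k=2$, the choice $p=2$ gives $1/\delta^*\ge3/2$. For $r\ge4$ and $k=r+1$, letting $p\downarrow1$ gives $1/\delta^*\ge(7r-2)/(2r+2)$.

*Lower bounds.* By monotonicity, we may assume $k\in\{r+1,r+2\}$. The case $r\le2$, $k=r+2$ is covered by Theorem 3. In the other cases we combine Lemma 1 with Lemma 5, whose part (a) handles $(r,k)=(1,2)$.

For $r\ge3$, we verify (18). Its first condition is equivalent to $\delta<1/\sqrt{r+1}$, and also to $r\mu<2(x-1)$, where $x=\sqrt{r+1}$.

- If $k=r+1$ and $r\ge4$, the second condition reads $\delta<(2r+2)/(7r-2)$. It follows from the first exactly when $2x^2-9x+9\ge0$, that is, when $r\ge8$.
- If $k=r+2$, the second condition follows from the first, since $2x^2-9x+11>0$.
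- The third condition follows from the second when $r\ge4$. For $(r,k)=(3,5)$, it follows from $\mu<2/3$.

*Error and rank.* In all these cases $\mu\max\{1,2r/k\}<8/9$. By (14), (5) and (16), $\frac19\|D\|_F^2\le\|\mathcal A(D)\|^2\le\sqrt r\|D\|_F$, which is the error bound. Finally, $\mathcal HD\preceq I$, (13) and $\delta\sqrt r<1$ give

$$\lambda_{\max}(D)\le1+\delta\|D\|_{[r]}\le1+9\sqrt2<14.$$

Weyl's inequality completes the proof. ∎

## 6 Conclusion

Exact rank recovery by the positive semidefinite matrix lasso requires neither RIP of order $2r$ nor a well-conditioned ground truth. We determined its threshold to first order at every RIP order, exactly from order $3r/2+1$ onward, and exactly without noise for all but two pairs with $k>r$. Exact values remain open for those two pairs, for $k\le r$, and for noisy data with $k<3r/2+1$. In these cases (7) gives two-sided bounds.

## References

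Argyriou, A., Foygel, R., and Srebro, N. (2012). Sparse prediction with the $k$-support norm. In *Advances in Neural Information Processing Systems*, volume 25.

Bach, F. R. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9:1019–1048.

Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2):329–357.

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1):122–132.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1):89–101.

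Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17:413–415.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828, April 2024 version. Journal version in *Mathematical Programming* (2025).

McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Mo, Q. (2015). A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708.

Recht, B., Fazel, M., and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501.

Wang, W., Zhang, F., and Wang, J. (2021). Low-rank matrix recovery via regularized nuclear norm minimization. *Applied and Computational Harmonic Analysis*, 54:1–19.

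Wen, J., Zhou, Z., Wang, J., Tang, X., and Mo, Q. (2017). A sharp condition for exact support recovery with orthogonal matching pursuit. *IEEE Transactions on Signal Processing*, 65(6):1370–1382.

Yang, J., Song, X., Shen, C., and Ma, Z. Recovery guarantees of the matrix lasso problem: On equivalence of convex and non-convex formulations. Preprint.

Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## A Technical Appendices

### A.1 Proof of Proposition 1

If $\operatorname{rank}X\le m$, take $\hat X=X$. Otherwise write $X=\sum_ix_iu_iu_i^T$ over its nonzero eigenvalues. Choose $L>0$ so that the numbers $\theta_i=\min\{1,|x_i|/L\}$ sum to $m$.

While the vector $\theta$ has a fractional coordinate, it has at least two. Move two such coordinates, keeping their sum fixed, to one of the two endpoints of their feasible segment in $[0,1]^2$. Choose the probabilities so that the step has mean zero. Each step makes another coordinate integral. The process ends at a zero-one vector $\chi$ with $m$ ones, whose mean is the initial $\theta$.

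Put $y_i=\operatorname{sgn}(x_i)\max\{|x_i|,L\}$, $W=\sum_iy_iu_iu_i^T$ and $\hat X=\sum_i\chi_iy_iu_iu_i^T$. Then $\mathbb E\hat X=X$. Indices with $|x_i|>L$ are always selected, so $\|\hat X\|_F=\|W\|_{(m)}$ and $\langle W,X\rangle=\|\hat X\|_F^2$. Duality gives $\|X\|_{[m]}\ge\|\hat X\|_F$, and convexity gives the reverse inequality.

The matrix $\hat X-X$ is a sum of martingale differences of rank at most two. Cross terms vanish in expectation, so applying the RIP to each difference proves (12). Averaging (11) over independent roundings of $X$ and $Z$ proves (13). Finally, take $m=k$ in

$$\langle\mathcal KX,X\rangle=\mathbb E\langle\mathcal K\hat X,\hat X\rangle-\mathbb E\langle\mathcal K(\hat X-X),\hat X-X\rangle.$$

The RIP and (12) then give (14). ∎

### A.2 Proof of Lemma 1

Keep $G$ fixed and replace $M^*$ by $tM^*$, for $t\in[0,1]$. Solutions exist because $G\succ0$. Comparison with the feasible point $tM^*$ shows that they satisfy $\ell\operatorname{tr}M\le\langle G,M^*\rangle$.

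By strict convexity of the squared norm, $\mathcal A(M)$ is the same for all solutions at a given $t$. Hence so is the matrix $S_t$ in (15). Solutions are uniformly bounded and (15) is preserved under limits, so $S_t$ is continuous in $t$. Also $S_0=G\succ0$.

Suppose that the closed set $\{t:\dim\ker S_t\ge r+1\}$ is nonempty, and let $t_0>0$ be its minimum. For $t<t_0$, every solution has rank at most $r$. A limit point of these solutions as $t\uparrow t_0$ forms a critical configuration with $t_0M^*$, a contradiction.

Thus $\dim\ker S_1\le r$. All solutions have range in $\ker S_1$. The difference of two solutions has rank at most $r$ and is annihilated by $\mathcal A$, so it is zero. ∎

### A.3 Proof of Lemma 2

Write $D=\begin{pmatrix}A&B\\B^T&0\end{pmatrix}$ with $A\in\mathbb S^r$. For large $\tau$, define

$$M^*_\tau=\begin{pmatrix}\tau I+A&B\\B^T&B^T(\tau I+A)^{-1}B\end{pmatrix},\qquad M_\tau=\tau P+\tau^{-1}vv^T.$$

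These matrices are positive semidefinite, of ranks $r$ and $r+1$, and $\sigma_r(M_\tau^*)\to\infty$. Moreover, $D_\tau:=M_\tau^*-M_\tau\to D$ and $W_\tau:=D_\tau-(G-S)\to W$. Set

$$\mu_\tau=\frac{\|W_\tau\|_{(k)}^2}{\langle W_\tau,D_\tau\rangle},\qquad\delta_\tau=\frac{\mu_\tau}{2-\mu_\tau},\qquad\mathcal HX=(1+\delta_\tau)\Big(X-\frac{\langle W_\tau,X\rangle}{\langle W_\tau,D_\tau\rangle}W_\tau\Big).$$

For large $\tau$, the operator $\mathcal H$ is positive definite. Let $\mathcal A=\mathcal H^{1/2}$, written in orthonormal coordinates. It has the $(k,\delta_\tau)$-RIP, because $(1+\delta_\tau)(1-\mu_\tau)=1-\delta_\tau$.

Take $\lambda=1+\delta_\tau$, and choose $w$ with $\mathcal A^*(w)=\lambda(I-G)$. The gradient of $\frac12\|\mathcal A(M)-b\|^2+\lambda\operatorname{tr}M$ at $M_\tau$ is $\lambda G-\mathcal HD_\tau=\lambda S\succeq0$, and $SM_\tau=0$. So $M_\tau$ is the unique solution, and $\delta^*\le\delta_\tau$. Let $\tau\to\infty$. ∎

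### A.4 Proof of Lemma 3

Write $D=D_0$ and $M_0=(M^*-G)_+$. Then (15) holds with $\mathcal H=\mathrm{Id}$ and $M=M_0$. Thus $D\preceq G\preceq hI$, and (16) gives $\|D\|_F\le h\sqrt r$.

*Pairing the eigenvalues.* The lemma of Douglas (1966) states that $AA^T\preceq FF^T$ implies $A=FK$ for some $K$ with $\|K\|_2\le1$. Since $D_-\preceq D_++M_0$, we may apply it with $F=[D_+^{1/2},\,M_0^{1/2}]$. We obtain a contraction $K_1$ such that the columns of $J=D_-^{1/2}-D_+^{1/2}K_1$ lie in $\operatorname{range}M_0$. By (15), $(D-I)J=(G-I)J$. With $f(x)=(x-1)^2-\rho^2$, this gives $J^Tf(D)J\preceq0$, that is,

$$D_-f(D)\preceq K_1^T\big(-D_+f(D)\big)K_1.\tag{20}$$

Each negative eigenvalue $-e$ of $D$ contributes a positive eigenvalue $ef(-e)$ to the left side of (20). Replace $-D_+f(D)$ by its positive part and compare ordered eigenvalues. This matches the negative eigenvalues $-e$, counted with multiplicity, injectively to positive eigenvalues $d$ with $ef(-e)\le-df(d)$. Now

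$$df(d)+ef(-e)=(d+e)\big[(d-e-1)^2+de-\rho^2\big],$$

so each matched pair belongs to

$$\mathcal E=\{(d,e):d,e\ge0,\ (d-e-1)^2+de\le\rho^2\}.\tag{21}$$

On $\mathcal E$ we have $d-e\ge\ell$, which proves $\|D\|_2\le h$. Since $(h,0)\in\mathcal E$, the nonzero singular values of $D$ are bounded entrywise by the entries of $r$ pairs $(d_i,e_i)\in\mathcal E$.

*The support function.* We claim that

$$\max_{(d,e)\in\mathcal E}(d+qe)=\varphi_\rho(q),\qquad0\le q\le1.\tag{22}$$

With $d=\frac23+x$ and $e=-\frac23+y$, the quadratic constraint becomes $x^2-xy+y^2\le\rho^2+\frac13$. The maximum over this whole ellipse is the second expression in the definition of $\varphi_\rho$. The maximizer has $x>0$ and

$$y=\frac{(1+2q)\sqrt{1+3\rho^2}}{3\sqrt{1+q+q^2}}.$$

It has $e>0$ exactly when $\rho(1+2q)>1$. Otherwise, by convexity, the maximum over $\mathcal E$ is attained on the chord $e=0$, $\ell\le d\le h$, and equals $h$. This proves (22).

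*The support norm.* For any vector $z$ and any $\omega\ge0$,

$$\|z\|_{(m)}^2\le m\omega^2+\sum_i(z_i^2-\omega^2)_+,\tag{23}$$

with equality when $\omega$ is the $m$-th largest $|z_i|$. Take any $W\in\mathbb S^n$ and $\omega=\sigma_m(W)$. By von Neumann's inequality, for a suitable arrangement $\alpha_i,\beta_i$ of the $2r$ largest singular values of $W$ (padded with zeros if necessary),

$$2\langle W,D\rangle-\|W\|_{(m)}^2\le-m\omega^2+\sum_{i=1}^r\big[2\alpha_id_i+2\beta_ie_i-(\alpha_i^2-\omega^2)_+-(\beta_i^2-\omega^2)_+\big].$$

Replace every summand by the largest one, with data $(\alpha,\beta,d,e)$. By (23), the right side is at most $2r(\alpha d+\beta e)-\|(\alpha\mathbf 1_r,\beta\mathbf 1_r)\|_{(m)}^2$. Since $d\ge e$, we may assume $\beta=q\alpha$ with $0\le q\le1$. The bound is then at most

$$2r\alpha\,\varphi_\rho(q)-\alpha^2\big(\min\{m,r\}+(m-r)_+q^2\big)\le N^2.$$

Finally, the supremum of $2\langle W,D\rangle-\|W\|_{(m)}^2$ over $W$ is $\|D\|_{[m]}^2$. ∎

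### A.5 Proof of Lemma 4

Suppose that a critical configuration exists. Put $m=\lceil3r/2\rceil\le k-1$, and

$$\nu=\|D_-\|_{[m-r]}\le\operatorname{tr}D_-,\qquad c=\frac{h\sqrt r}{\ell}\|D_+\|_F-\nu.$$

By (16) and (17), $0<\|\mathcal A(D)\|^2\le\ell c$, and therefore $\langle\mathcal HD,D-cV\rangle\le0$. This last inequality is homogeneous in $(D,c)$, so we rescale to $\|D_+\|_F=1$.

Let $x=\|D\|_F^2$, $B=\|D\|_{[m]}^2$, $\zeta=B-x$ and $y=-c\langle D,V\rangle\ge0$. Round $D$ to $\hat D$ of rank at most $m$ by Proposition 1. Then

$$\langle\mathcal KD,D-cV\rangle=\mathbb E\langle\mathcal K\hat D,\hat D-cV\rangle-\mathbb E\langle\mathcal K(\hat D-D),\hat D-D\rangle.$$

By (11), (12) and the Cauchy–Schwarz inequality,

$$x+y\le\delta\sqrt{B(B+c^2+2y)}+\delta\zeta\le\delta\sqrt{B(B+c^2)}+y+\delta\zeta.$$

Put $u=\delta_0c=\sqrt{1-\delta_0^2}-\delta_0\nu>0$. Since $\delta<\delta_0$,

$$1<\sqrt{\Big(1+\frac\zeta x\Big)\Big(\delta_0^2\Big(1+\frac\zeta x\Big)+\frac{u^2}x\Big)}+\delta_0\frac\zeta x.\tag{24}$$

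If $r=1$, then $\zeta=0$. Since $x\ge1$, (24) gives $1<\delta_0^2+u^2\le1$, a contradiction.

Let $r\ge2$, so that $\delta_0\le1/\sqrt3$. By (5), $B\le4x/3$ and $\nu^2\le2\|D_-\|_F^2$. Rounding only $D_-$, to rank $m-r$, shows that $B\le1+\nu^2$. Hence

$$\zeta\le x/3,\qquad\zeta\le\nu^2/2,\qquad x\ge1+\nu^2/2.$$

We first show that $u>1/4$. If $\nu\le0.95$, then $u\ge(\sqrt2-0.95)/\sqrt3>1/4$. If $\nu>0.95$, then $x>1.45$, and substituting $\zeta/x\le1/3$ in (24) gives

$$u^2>\tfrac x4(3-2\delta_0-5\delta_0^2)\ge\tfrac{1.45}4\Big(\tfrac43-\tfrac2{\sqrt3}\Big)>\tfrac1{16}.$$

The right side of (24) increases with $\zeta$ and decreases with $x$. Substituting $\zeta=\nu^2/2$ and $x=1+\nu^2/2$ therefore gives

$$\Big(1+\tfrac{(1-\delta_0)\nu^2}2\Big)^2<(1+\nu^2)\big(\delta_0^2(1+\nu^2)+u^2\big)=(1+\nu^2)(1-2\delta_0\nu u).$$

The left side is at least $1+(1-\delta_0)\nu^2$, so $2\nu u(1+\nu^2)<\nu^2$. This is impossible, because $1+\nu^2\ge2\nu$ and $u>1/4$. ∎

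### A.6 Proof of Lemma 5

We may assume $\delta>0$. Suppose that a critical configuration exists. In this proof, write $D=(1+\delta)(M^*-M)$ and $\Phi=\mathrm{Id}-\mathcal H/(1+\delta)$, so that $\Phi D=D-I+S$.

Let $P_U$ be the projector onto $U$, and let $\mathcal U$ be the space of symmetric matrices with range in $U$. For $C\in\mathcal U$, we have $\langle S,C\rangle=0$, and $\langle\Phi C,C\rangle\ge0$ because $k\ge r+1$. Also $\langle S,D\rangle\ge0$. Expanding $\langle\Phi(D-C),D-C\rangle$ and applying (14), we obtain

$$\|D\|_F^2-\operatorname{tr}D-2\langle D-I,C\rangle\le\mu\|D-C\|_{[k]}^2\qquad(C\in\mathcal U).\tag{25}$$

**Part (a).** Here $\mu<4/5$. For $\beta\ge0$, take $C=\frac12P_U+\beta V$ and $X=D-C$. The matrix $X$ has at most one positive and two negative eigenvalues. Call them $x,-z_1,-z_2$, with $z_1\ge z_2$, padding with zeros. By (17), $z_1\ge\frac12+\beta$.

Put $z=z_1+z_2$. Rounding $X_-$ to rank one gives $\|X\|_{[2]}^2\le x^2+z^2$. The left side of (25) equals $\|X\|_F^2-\operatorname{tr}X+\frac12-\beta^2$. Using $x^2/5-x\ge-5/4$, we get

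$$(z_1+\tfrac12)^2+(z_2+\tfrac12)^2-\beta^2<\tfrac54+\tfrac45z^2.\tag{26}$$

The left side of (26) is at least $2z$, so $z\ne5/4$ for every $\beta\ge0$. Since $z$ is continuous in $\beta$ and tends to infinity, $z>5/4$ at $\beta=0$. There the left side is at least $(z+1)^2/2$. Thus $6z^2-20z+15>0$, which forces $z>2.19$.

On the other hand, let $d=\operatorname{tr}D_+$ and $e=\operatorname{tr}D_-$. Both $D_+$ and $D_-$ have rank at most one, so (25) with $C=0$ gives $(d^2+e^2)/5\le d-e$. Hence $e^2/5+e\le5/4$ and $e<1.04$. At $\beta=0$ we have $z\le e+1<2.04$, a contradiction.

**Part (b).** Let $C$ minimize the coercive convex function $\mu\|D-C\|_{[k]}^2+2\langle D-I,C\rangle$ on $\mathcal U$. By optimality, $\mu\|\cdot\|_{[k]}^2$ has a subgradient $2W$ at $D-C$ with $P_UWP_U=P_U(D-I)P_U$. Fenchel's equality reads

$$\mu\|D-C\|_{[k]}^2=2\langle W,D-C\rangle-\|W\|_{(k)}^2/\mu.$$

Insert this in (25), and put $B=D-\frac12P_U$. Using $\langle W,P_U\rangle=\langle D-I,P_U\rangle$, we find

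$$\frac{\|W\|_{(k)}^2}\mu\le2\langle W,D\rangle+\operatorname{tr}D-\|D\|_F^2=2\langle W,B\rangle+\operatorname{tr}B-\|B\|_F^2-\frac{r+1}4.$$

The matrix $B$ has at most $r$ positive and $r+1$ negative eigenvalues. Let $p_1,\dots,p_r$ be the largest eigenvalues of $W_+$, and let $q_1\ge\dots\ge q_{r+1}$ be the largest of $W_-$. Since $v^TWv=v^TDv-1\le-1$, we have $q_1\ge1$. Apply von Neumann's inequality to $\langle W,B\rangle\le\langle W_+,B_+\rangle+\langle W_-,B_-\rangle$, and maximize over the eigenvalues of $B$. This gives

$$\frac{\|W\|_{(k)}^2}\mu\le\sum_{i=1}^r(p_i^2+p_i)+(q_1^2-q_1)+\sum_{j=2}^{r+1}(q_j-\tfrac12)_+^2.$$

Let $\omega$ be the $k$-th largest of the $2r+1$ numbers $p_i,q_j$. By the equality case of (23),

$$\begin{aligned}0\ge k\omega^2&+\sum_{i}\big[(p_i^2-\omega^2)_+-\mu(p_i^2+p_i)\big]+\big[(q_1^2-\omega^2)_+-\mu(q_1^2-q_1)\big]\\&+\sum_{j\ge2}\big[(q_j^2-\omega^2)_+-\mu(q_j-\tfrac12)_+^2\big].\end{aligned}$$

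Put $p_0=\mu/(2(1-\mu))$. For $r\ge3$, (18) gives $\mu<2/3$, so $p_0<1$. The three kinds of brackets are minimized at $p=\max\{\omega,p_0\}$, at $q=\max\{\omega,1\}$, and at $\omega$, respectively. Hence $F(\omega)\le0$, where

$$F(\omega)=(k-r-1)\omega^2+r\big[(1-\mu)p^2-\mu p\big]+(1-\mu)q^2+\mu q-r\mu(\omega-\tfrac12)_+^2.$$

We reach a contradiction by showing that $F>0$ on $[0,\infty)$. The first condition in (18) says that

$$1+r\big[(1-\mu)t^2-\mu t\big]>0\qquad\text{for all real }t.\tag{27}$$

- For $\omega\le\frac12$, positivity follows directly from (27).
- For $\max\{\frac12,p_0\}\le\omega\le1$, we have $F(\omega)=(k-1-2r\mu)\omega^2+1-r\mu/4$. This polynomial is monotone on $[\frac12,1]$. It is positive at $\frac12$ by (27), and equals $k-9r\mu/4>0$ at $1$.
- For $\frac12<\omega<p_0$, the value $F(\omega)$ is a positive constant plus $\omega^2\big[k-r-1-r\mu(1-\frac1{2\omega})^2\big]$. If the bracket is nonnegative, then $F(\omega)>0$. Otherwise this term decreases on $[\omega,p_0]$, so $F(\omega)\ge F(p_0)>0$.
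- For $\omega\ge1$, we have $F(\omega)=(k-(2r+1)\mu)\omega^2+\mu\omega-r\mu/4\ge F(1)>0$. ∎

### A.7 Proof of Lemma 6

Put $R=h\sqrt r$. Since $\operatorname{rank}D\le2r$, (16) gives $(1-\delta)\|D\|_F^2\le R\|D\|_F$, which is the first bound.

For the second, assume $x=\lambda_{\max}(D)>0$, with unit eigenvector $u$. Let $Y_0$ be $h$ times the projector onto $\operatorname{range}D_+$, so that $\|Y_0\|_F\le R$. By (15) and (16), $u^T(\mathcal HD)u\le h$ and $\langle\mathcal HD,D\rangle\le\langle Y_0,D\rangle$. Apply (11) with $Z=\delta D+Ruu^T$:

$$\delta\|D\|_F^2-\delta\langle Y_0,D\rangle+R(x-h)\le-\langle\mathcal KD,Z\rangle\le\tfrac\delta2\big(\|D\|_F^2+\|Z\|_F^2\big).$$

With $t=(1-\delta^2)x-h$, this rearranges to

$$\delta\big(\|(1-\delta^2)D-Y_0\|_F^2-\|Y_0\|_F^2\big)+2(1-\delta^2)Rt\le\delta(1-\delta^2)R^2.$$

The first squared norm is at least $t^2$, so $\delta t^2+2(1-\delta^2)Rt\le\delta(2-\delta^2)R^2$. The left side is increasing for $t\ge0$, and equality holds at $t=\delta R$. Thus $t\le\delta R$, which is the second bound.

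For sharpness, take $n=r$, $G=hI$ and $\mathcal A=\mathcal H^{1/2}$, with $w$ chosen so that $\mathcal A^*(w)=I-G$. If $\mathcal H=(1-\delta)\mathrm{Id}$ and $M^*$ is a large multiple of $I$, then $D=hI/(1-\delta)$ attains the first bound.

Next, fix a unit vector $u$ and put $D=(hI+\delta Ruu^T)/(1-\delta^2)$. A direct calculation gives $\|hI-D\|_F=\delta\|D\|_F$. Hence there is a self-adjoint isometry $\mathcal R$ of $\mathbb S^r$ with $\delta\mathcal RD=hI-D$. Let $\mathcal H=\mathrm{Id}+\delta\mathcal R$ and $M^*=\lambda_{\max}(D)I$. Then $M=M^*-D\succeq0$ satisfies (15) with $S=0$, so it is the unique solution. It is singular, and $\sigma_r(M^*)=h(1+\delta\sqrt r)/(1-\delta^2)$. ∎
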